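\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\clip}{clip}

\title{Stochastic Stability of Deep Markov Models\\ with Unstable Mean Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep Markov model (DMM) is a Gaussian Markov chain whose conditional mean and covariance are neural networks. The general stability criteria available for such chains require every orbit of $F$, the homogeneous part of the mean network, to tend to zero. We prove geometric convergence of moments under a strictly weaker condition, in every dimension and for covariance networks that are bounded below but have no norm constraint. The condition is spectral, and it allows orbits of $F$ to grow exponentially. In dimension two we obtain the exact threshold. For a generic model, let $\Gamma_2$ be the exponential growth rate of $\E|F^k(Z)|^2$, with $Z$ standard Gaussian. The model is mean-square stable if $\Gamma_2<0$, and its second moments are unbounded if $\Gamma_2>0$. The same method determines the moment index of the stationary law. Explicit ReLU models attain the threshold in every dimension $n\ge2$.
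\end{abstract}

\section{Introduction}

Deep Markov models describe uncertain dynamics by drawing the next state from a Gaussian law, with mean and covariance computed by neural networks~\cite{KSS}. They are often run far beyond the horizon on which they were trained. It then matters whether the first two moments of the state converge, a property called mean-square stability.

Drgo\v na, Mukherjee, Zhang, Liu and Halappanavar~\cite{DMZLH} approach this question by writing the mean network $f$ and the covariance network $g$ in the form $A(x)x+b(x)$. Their main result (Theorem~3 there) asserts mean-square stability when
\begin{equation}\label{eq:source}
\|A_f(x)\|_p<1,\qquad \|A_g(x)\|_p+\frac{\|b_g(x)\|_p}{\|x\|_p}<1\qquad\text{for all }x.
\end{equation}
As stated, the assertion has counterexamples (Section~\ref{sec:counter}). It becomes true if the first bound is uniform and the noise is nondegenerate. It is then a special case of a criterion from time series analysis~\cite{CT,DMW}, which asks that all orbits of the homogeneous part $F$ of $f$ tend to zero. That is the strongest general criterion we know for this class of models.

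A noisy trajectory cannot stay for long near a direction that repels its neighbours, so it is wasteful to constrain every orbit. We instead weigh the growth along an orbit against the volume of states able to follow it. This gives the following results.
\begin{enumerate}
\item \textbf{A weaker sufficient condition in every dimension.} Moments converge geometrically if a transfer operator built from $F$ has spectral radius below one outside a contracting cone (Theorem~\ref{thm:main}). The earlier criterion is the case in which the cone is all of $\R^n$.
\item \textbf{The exact threshold in the plane.} For generic models with $n=2$, the setting of the experiments in~\cite{DMZLH}, the sign of one growth rate decides whether a given moment converges or explodes (Theorem~\ref{thm:plane}). This rate depends on neither the biases nor the covariance network.
\item \textbf{Genericity.} The nondegeneracy hypotheses of both theorems hold for every network after adding almost any linear skip connection (Proposition~\ref{prop:generic}).
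\item \textbf{Solved examples.} For every $n\ge2$ we give mean-square stable ReLU models whose noise-free dynamics has exponentially diverging orbits, and we compute their moment index (Section~\ref{sec:cases}).
\end{enumerate}

\section{Related Work}

Chan and Tong~\cite{CT} deduced ergodicity of a nonlinear autoregression from stability of its noise-free part, the skeleton. Later criteria use the linear shortcut of a neural autoregression~\cite{TLH} or a joint spectral radius~\cite{Lie}, and drift conditions remain the tool for recent generative models~\cite{MSFB}. The closest result to Theorem~\ref{thm:main} is that of Duffy, Mavroeidis and Wycherley~\cite[Theorem~3.1 and Lemma~B.2]{DMW}. They obtain geometric ergodicity with moments when the skeleton is continuous, homogeneous and sends every state to zero. They also allow lags and non-Gaussian noise, which we do not treat.

It is known that skeleton stability is not necessary. Cline and Pu~\cite{CP99} give examples, and Boucher and Cline~\cite{BC} treat threshold models that cycle through their regimes when the state is large. Cline and Pu~\cite{CP04} obtain sharp conditions from a Markov chain on directions, assuming that the noise is as large as the state. The noise of a DMM is $O(|x|^{1/2})$, so the limiting motion of directions is deterministic, possibly chaotic, and their assumptions fail. Simpson~\cite{Sim} studies this deterministic motion for homogeneous maps and points out that almost all orbits can converge to an unstable origin. We have not found an earlier moment threshold for general planar models of our type.

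Several ideas in our proofs are borrowed. Certifying stability by a density goes back to Rantzer~\cite{Ran}. Moment indices defined by a spectral equation appear in Kesten's work~\cite{Kes}, and heavy tails caused by noise-induced stabilization appear in that of Herzog and Mattingly~\cite{HM}. Our variation estimate is of Lasota--Yorke type~\cite{LY}, and Lemma~\ref{lem:robust} is in the spirit of Keller and Liverani~\cite{KL}. Periodic turning points are a known obstruction to stochastic stability of interval maps~\cite{BK}, which suggested our condition on kinks. We also use Blokh's approximation of ergodic measures by cycles~\cite{Blo}.

\section{Methodology}

We first describe networks and transition densities far from the origin. We then prove a stability criterion and an instability criterion, and show that in the plane they meet. Quoted theorems are stated in Section~\ref{sec:background}. We write $|\cdot|$ for the Euclidean norm, $\Sp$ for the unit sphere of $\R^n$, and $\hat x=x/|x|$. A cone is a set invariant under positive scalings. Constants $c,C>0$ may change from line to line.

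\subsection{Deep Neural Networks at Infinity}

A \emph{network} is a finite composition of affine maps and coordinatewise activations, which may differ between neurons. Each activation $v$ is Lipschitz and has slopes $a_\pm$ such that $v(z)-a_\pm z$ has a finite limit as $z\to\pm\infty$. This covers ReLU, leaky ReLU, tanh, sigmoid, softplus, SELU and GELU. It also covers the identity, and hence skip connections. The \emph{homogeneous part} $\psi_\infty$ of a network $\psi$ is obtained by deleting all biases and replacing each $v$ by $v_\infty(z)=a_+\max(z,0)+a_-\min(z,0)$.

\begin{lemma}\label{lem:net}
The maps $\psi$ and $\psi_\infty$ are Lipschitz, and $\psi-\psi_\infty$ is bounded. There is a finite union $H$ of linear hyperplanes such that, on each component (cell) of $\R^n\setminus H$, the map $\psi_\infty$ is linear and $\psi(x)-\psi_\infty(x)$ has a limit as $|x|\to\infty$ with $\hat x$ in a compact subset of the cell.
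\end{lemma}

\begin{proof}
These properties pass to affine combinations. Suppose a scalar function $\psi$ has them, and consider $v\circ\psi$. The first two claims hold because $v$ is Lipschitz and $v-v_\infty$ is bounded. Add to $H$ the kernels of the nonzero linear pieces of $\psi_\infty$. On a new cell, $\psi=\ell+b+o(1)$, where the linear form $\ell$ is zero or has a strict sign. In the first case $v\circ\psi\to v(b)$. In the second, $v\circ\psi-a_\pm\ell$ converges.
\end{proof}

\subsection{Deep Markov Models}

We study the latent chain
\begin{equation}\label{eq:dmm}
X_{t+1}\mid X_t\ \sim\ \mathcal N\big(f(X_t),\Sigma(X_t)\big),\qquad \Sigma(x)\succeq\sigma^2I,\quad\sigma>0.
\end{equation}
As in~\cite{DMZLH}, both $f$ and $g=\operatorname{vec}\Sigma$ are networks. The lower bound on $\Sigma$ is assumed from now on. The transition density $p(x,y)$ is then continuous and positive.

Put $F=f_\infty$ and $G=\Sigma_\infty$, and choose one $H$ for both networks. Let $\cA$ be the finite set of matrices representing $F$ on the cells. For $A\in\cA$, let $D_A$ be the closure of the union of the cells on which $F=A$. These cones cover $\R^n$.

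A direction $\theta\in\Sp$ is \emph{regular} if it lies in an open cone on which $F$ and $G$ are linear and on which $f-F$ and $\Sigma-G$ have limits at infinity. The other directions are \emph{kinks}. They form a closed set $\Delta\subset H$. A regular direction belongs to exactly one $D_A$.

For $|x|\ge1$, call the pair $(x,y)$ \emph{short} if $|y-Fx|\le|x|^{3/4}$ and \emph{long} otherwise. Put
\[
Y_A(y)=\{x:\ |x|\ge1,\ |y-Ax|\le|x|^{3/4}\}.
\]
The next lemma integrates $p(x,y)$ over the \emph{starting} point. It shows that the noise amplifies densities by at most a constant near kinks, and asymptotically not at all elsewhere.

\begin{lemma}\label{lem:kernel}
\begin{enumerate}
\item[(a)] Long pairs satisfy $p(x,y)\le C\exp(-c\sqrt{|x|+|y|})$.
\item[(b)] There is $M$ such that $\int_{D_A}p(x,y)\,dx\le M/|\det A|$ for all $y$ and all invertible $A\in\cA$.
\item[(c)] Let $A\in\cA$ be invertible, $|y_j|\to\infty$, $x_j=A^{-1}y_j$ and $\hat x_j\to\theta$. Then $x=x_j+o(|x_j|)$ uniformly on $Y_A(y_j)$. If $\theta\in D_A$ is regular, then $\int_{Y_A(y_j)}p(x,y_j)\,dx\to1/|\det A|$.
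\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $d=|y-Fx|$. Since $\sigma^2I\preceq\Sigma(x)\preceq C|x|I$ and $f-F$ is bounded, $p(x,y)\le C\exp(-cd^2/|x|)$. For a long pair $|x|<d^{4/3}$, so $d^2/|x|>d^{2/3}$ and $|x|+|y|\le Cd^{4/3}$.

(b) Substitute $z=y-Ax$ and write $\Sigma_z$ for $\Sigma(x)$. This matrix is $L$-Lipschitz in $z$, with $L>0$ independent of $y$. On $D_A$ the vector $y-f(x)-z$ is bounded, so
\[
p(x,y)\le C(\det\Sigma_z)^{-1/2}\exp(-z^\top\Sigma_z^{-1}z/4).
\]
Let $E_r=\{z:z^\top\Sigma_z^{-1}z\le r^2\}$. By summing over the shells $E_{r+1}\setminus E_r$, it suffices to prove
\begin{equation}\label{eq:shell}
\int_{E_r}(\det\Sigma_z)^{-1/2}\,dz\le Cr^{2n}\qquad(r\ge1).
\end{equation}
Put $S_z=(\Sigma_z+L^2r^2I)^{1/2}$ and $\Phi(z)=S_z^{-1}z$. For $P,Q\succeq\beta^2I$ one has $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|/(2\beta)$, so $S_z$ is $1/(2r)$-Lipschitz. The map $\Phi$ sends $E_r$ into the ball of radius $r$. It is injective there, because $\Phi(z)=\Phi(z')$ gives
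\[
|z-z'|=|(S_z-S_{z'})\Phi(z)|\le|z-z'|/2.
\]
Differentiating $z=S_z\Phi(z)$ gives $\|S_zD\Phi(z)-I\|\le1/2$ almost everywhere on $E_r$. Hence
\[
|\det D\Phi(z)|\ge2^{-n}(\det S_z)^{-1}\ge2^{-n}(1+L^2r^2/\sigma^2)^{-n/2}(\det\Sigma_z)^{-1/2}.
\]
The change of variables formula for locally Lipschitz maps now gives \eqref{eq:shell}.

(c) On $Y_A(y_j)$ we have $|x-x_j|\le C|x|^{3/4}$. So for large $j$ this set lies between the balls about $x_j$ of radii $c|x_j|^{3/4}$ and $C|x_j|^{3/4}$. This proves the first claim.

Let $\theta\in D_A$ be regular. On an open cone containing $\theta$ we have $f(x)=Ax+b+o(1)$ and $\Sigma(x)=G(x)+B+o(1)$. There $G$ agrees with a linear map $G_0$, and $G(x)=\lim_{r\to\infty}\Sigma(rx)/r\succeq0$. Fix $\eta>0$. For large $j$ and $x\in Y_A(y_j)$, both vectors $\eta x_j\pm(x-x_j)$ lie in this cone. With $\Sigma_j=\Sigma(x_j)\succeq\sigma^2I$, we get
\[
\pm G_0(x-x_j)\preceq\eta G_0(x_j)\preceq C\eta\,\Sigma_j.
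\]
Therefore $\Sigma_j^{-1/2}\Sigma(x)\Sigma_j^{-1/2}\to I$ uniformly on $Y_A(y_j)$. Substitute $z=\Sigma_j^{-1/2}(y_j-Ax-b)$. The integrand becomes $|\det A|^{-1}$ times a Gaussian density at $z$ with mean $o(1)$ and covariance $I+o(1)$, uniformly in $z$. The domains exhaust $\R^n$, since $\|\Sigma_j^{1/2}\|=O(|x_j|^{1/2})$. Dominated convergence finishes the proof.
\end{proof}

\subsection{Stability of Deep Markov Models}

\begin{definition}
Let $s>0$. The DMM is \emph{$s$-stable} if it has a unique invariant law $\pi$, this law has a finite moment of order $s$, and for some $C$ and $\gamma<1$,
\[
\Big|\E_xh(X_t)-\int h\,d\pi\Big|\le C(1+|x|)^{n+s+1}\gamma^t
\]
for all $x,t$ and all measurable $h$ with $|h(y)|\le1+|y|^s$. It is \emph{$s$-explosive} if $\limsup_t(\E|X_t|^s)^{1/t}>1$ for every initial law.
\end{definition}

In a $2$-stable DMM, $\E_xX_t$ and $\E_xX_tX_t^\top$ converge geometrically to limits independent of $x$. It is therefore mean-square stable in the sense of~\cite{DMZLH}. A $2$-explosive DMM is not mean-square stable from any initial law.

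Write $T\theta=F\theta/|F\theta|$ for the action of $F$ on directions, wherever $F\theta\neq0$.

\begin{definition}
An open cone $U\subset\R^n$ is \emph{absorbing} if $F(\overline U\setminus\{0\})\subset U$. It is a \emph{trap} if in addition, for some $N$, $|F^Nx|<|x|$ on $\overline U\setminus\{0\}$. The cases $U=\emptyset$ and $U=\R^n$ are allowed.

A compact set $K\subset\Sp$ is \emph{transversal} if
\begin{enumerate}
\item[(i)] $A$ is invertible whenever $D_A$ meets $K$, and
\item[(ii)] for some $m$, every orbit segment of $T$ contained in $K$ visits $\Delta$ at most $m$ times.
\end{enumerate}
\end{definition}

For transversal $K$ and $s\ge0$, define
\begin{equation}\label{eq:L}
w_s(\theta)=\frac{|F\theta|^{n+s}}{\min\{|\det A|:\theta\in D_A\}},\qquad
\cL_s\varphi(\omega)=\sum_{\theta\in K:\ T\theta=\omega}w_s(\theta)\varphi(\theta).
\end{equation}
The sum has at most $|\cA|$ terms. The operator $\cL_s$ describes how $F$ transports a density $|x|^{-n-s}\varphi(\hat x)$ from the cone over $K$. Its spectral radius is
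\[
\rho_s=\lim_k\|\cL_s^k1\|_\infty^{1/k}=\inf_k\|\cL_s^k1\|_\infty^{1/k},
\]
where $\|\cdot\|_\infty$ is the supremum over all points of $\Sp$. For $R\ge1$ put
\[
\Omega_R=\{x:|x|>R,\ \hat x\in K\},\qquad P_Ru(y)=\int_{\Omega_R}u(x)p(x,y)\,dx .
\]

\begin{lemma}\label{lem:super}
Let $K$ be transversal, $s\ge0$ and $\kappa>\rho_s$. There is a continuous $\varphi\ge1$ on $\Sp$ such that $u(x)=|x|^{-n-s}\varphi(\hat x)$ satisfies $P_Ru\le\kappa u$ on $\{|y|>R\}$, for all large $R$.
\end{lemma}

\begin{proof}
For each $A$ such that $D_A$ meets $K$, set
\[
\psi_A(\omega)=\frac{A^{-1}\omega}{|A^{-1}\omega|},\qquad
J_A(\omega)=\frac{|A^{-1}\omega|^{-n-s}}{|\det A|},\qquad
c_A=\mathbf 1_{D_A\cap K}\,(1+M\mathbf 1_\Delta).
\]
Define $\overline\cL\varphi=\sum_AJ_A\cdot(c_A\varphi)\circ\psi_A$. If $\theta=\psi_A(\omega)$ lies in $D_A\cap K$, then $T\theta=\omega$ and $J_A(\omega)=|F\theta|^{n+s}/|\det A|$. Thus $\overline\cL$ gives a regular preimage $\theta$ the weight $w_s(\theta)$, and gives a kink at most $(1+M)|\cA|\,w_s(\theta)$. By transversality,
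\[
\overline\cL^{\,k}1\le\big((1+M)|\cA|\big)^m\cL_s^k1.
\]
Fix $\kappa_1\in(\rho_s,\kappa)$ and $N$ with $\overline\cL^{\,N}1<\kappa_1^N$ everywhere.

Each $c_A$ is upper semicontinuous, hence a decreasing limit of continuous functions. Using these in place of $c_A$ gives operators $\cL_{(i)}$ for which the continuous functions $\cL_{(i)}^N1$ decrease to $\overline\cL^{\,N}1$. By compactness, $\cL_{(i)}^N1<\kappa_1^N$ everywhere for some $i$. Then $\varphi=\sum_{k=0}^{N-1}\kappa_1^{-k}\cL_{(i)}^k1$ is continuous, $\varphi\ge1$, and $\overline\cL\varphi\le\cL_{(i)}\varphi\le\kappa_1\varphi$.

Let $|y_j|\to\infty$ and $\hat y_j\to\omega$. By Lemma~\ref{lem:kernel}(a), long pairs contribute $o(|y_j|^{-n-s})$ to $P_1u(y_j)$. A short pair $(x,y_j)$ with $x\in D_A\cap\Omega_1$ has $x\in Y_A(y_j)$. Uniformly on that set,
\[
\hat x\to\psi_A(\omega),\qquad |y_j|^{n+s}u(x)\to|A^{-1}\omega|^{-n-s}\varphi(\psi_A(\omega)).
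\]
If $\psi_A(\omega)\notin D_A\cap K$, there are no such pairs for large $j$. Otherwise apply Lemma~\ref{lem:kernel}(b) at a kink and Lemma~\ref{lem:kernel}(c) at a regular direction. This gives
\[
\limsup_j|y_j|^{n+s}P_1u(y_j)\le\overline\cL\varphi(\omega)<\kappa\varphi(\omega).
\]
Since $\Sp$ is compact, $P_1u(y)\le\kappa u(y)$ for all large $|y|$. Finally, $P_Ru\le P_1u$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $s>0$. Suppose that $F$ has a trap $U$ such that $K=\Sp\setminus U$ is transversal and $\rho_s<1$. Then the DMM \eqref{eq:dmm} is $s$-stable. In particular, $\rho_2<1$ implies mean-square stability.
\end{theorem}

\begin{proof}
We control an excursion from a large ball by a moment inside $U$ and by a pointwise density bound outside $U$.

By compactness and homogeneity there are $N$ and $\kappa_0\in(0,1)$ with $|F^Nx|^s\le\kappa_0^N|x|^s$ on $\overline U$. The function $V(x)=\sum_{k=0}^{N-1}\kappa_0^{-k}|F^kx|^s$ is continuous and homogeneous of degree $s$. It satisfies $|x|^s\le V(x)\le C|x|^s$ everywhere and $V\circ F\le\kappa_0V$ on $U$. Given $X_0=x$, the vector $X_1/|x|-F\hat x$ tends to zero in every $L^q$, $q<\infty$, as $|x|\to\infty$. So
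\begin{equation}\label{eq:PV}
\E_xV(X_1)=V(Fx)+o(|x|^s).
\end{equation}
For $s'>s$ we have $\rho_{s'}\le C^{s'-s}\rho_s$. Choose $s'\in(s,s+1)$ and $\kappa$ with $\max(\kappa_0,\rho_{s'})<\kappa<1$. Let $u$ be given by Lemma~\ref{lem:super} for $s'$ and $\kappa$. For large $R$:
\begin{itemize}
\item $P_Ru\le\kappa u$ on $\Omega_R$;
\item $\E_xV(X_1)\le\kappa V(x)$ for $x\in U$ with $|x|>R$;
\item every short pair with $x\in U$ and $|x|>R$ has $y\in U$, because $F(\overline U\cap\Sp)$ is a compact subset of $U$.
\end{itemize}

Start the chain at $x_0$ and let $\tau=\min\{t\ge1:|X_t|\le R\}$. The density $q_t$ of $X_t$ on the event $\{\tau>t\}$ is given by
\[
q_1(y)=\mathbf 1_{|y|>R}\,p(x_0,y),\qquad q_{t+1}(y)=\mathbf 1_{|y|>R}\int q_t(x)p(x,y)\,dx.
\]
Put $a_t=\sup_{\Omega_R}q_t/u$ (zero if $K=\emptyset$) and $b_t=\int_UVq_t$. Mass passes from $U$ to $\Omega_R$ only through long pairs, so Lemma~\ref{lem:kernel}(a) gives
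\[
a_{t+1}\le\kappa a_t+b_t\sup_{|x|,|y|>R}\frac{Ce^{-c\sqrt{|x|+|y|}}}{V(x)u(y)}.
\]
In the other direction,
\[
b_{t+1}\le\kappa b_t+a_t\int_{\Omega_R}u(x)\,\E_xV(X_1)\,dx\le\kappa b_t+CR^{s-s'}a_t .
\]
Both cross coefficients tend to zero as $R\to\infty$. Fix $R$ and $\kappa'<1$ so that $a_{t+1}+b_{t+1}\le\kappa'(a_t+b_t)$. The Gaussian form of $q_1$ gives $a_1+b_1\le C(1+|x_0|)^{n+s'}$. Moreover, since $s'>s$,
\[
\E_{x_0}\big[1+|X_{t+1}|^s;\ \tau>t\big]\le C\int|x|^sq_t(x)\,dx\le C(a_t+b_t).
\]
Fix $r\in(1,1/\kappa')$. Summing over $t$, we obtain
\[
Q(x):=\E_x\sum_{t=1}^{\tau}r^t(1+|X_t|^s)\le C(1+|x|)^{n+s'}.
\]
Let $\mathcal V(x)=1+|x|^s+Q(x)\mathbf 1_{|x|>R}$. By the Markov property, $\E_x\mathcal V(X_1)=Q(x)/r$. Hence
\[
\E_x\mathcal V(X_1)\le r^{-1}\mathcal V(x)+C\mathbf 1_{|x|\le R},\qquad 1+|x|^s\le\mathcal V(x)\le C(1+|x|)^{n+s+1}.
\]
The drift theorem (B1) now gives $s$-stability.
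\end{proof}

Taking $K$ empty recovers the known criteria for this class of models.

\begin{corollary}[cf.~\cite{CT,DMW}]\label{cor:old}
If $F^kx\to0$ for every $x$, the DMM is $s$-stable for all $s>0$. This holds in particular if $\sup_x\|A_f(x)\|_p<1$ in \eqref{eq:source}, whether or not the second condition there holds.
\end{corollary}

\begin{proof}
By compactness there is $N_0$ such that each $x$ has $|F^kx|\le|x|/2$ for some $1\le k\le N_0$. Concatenating such segments shows that $U=\R^n$ is a trap. Then $K=\emptyset$ and $\rho_s=0$. In the decomposition $f(x)=A_f(x)x+b_f(x)$ of~\cite{DMZLH}, the term $b_f$ is a polynomial in difference quotients of the activations, so it is bounded. Hence $\|Fx\|_p=\lim_{r\to\infty}\|f(rx)\|_p/r\le\sup_y\|A_f(y)\|_p\,\|x\|_p$.
\end{proof}

\begin{remark}
The second condition in \eqref{eq:source} forces $\Sigma(0)=0$, so our lower bound on $\Sigma$ replaces that condition and does not follow from it. Estimate \eqref{eq:PV} does not use the lower bound. Under the hypothesis of Corollary~\ref{cor:old}, all moments therefore stay bounded even with degenerate noise. They need not converge (Section~\ref{sec:counter}).
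\end{remark}

\subsection{Instability of Deep Markov Models}

Define $\cL_s^\circ$ as in \eqref{eq:L}, but summing only over regular $\theta$ in the interior of $K$. Supports are always closed.

\begin{proposition}\label{prop:unstable}
Let $s>0$. The DMM is $s$-explosive in each of the following cases.
\begin{enumerate}
\item[(a)] There are a nonempty absorbing cone $U$ and an $N$ with $|F^Nx|>|x|$ on $\overline U\setminus\{0\}$.
\item[(b)] There are a transversal $K$ with $\rho_0\le1$, an $N$, and a continuous nonzero $\varphi\ge0$ on $\Sp$ such that
\begin{equation}\label{eq:sub}
(\cL_s^\circ)^N\varphi>\varphi\quad\text{on }\supp\varphi.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose $\kappa>1$ with $|F^Nx|\ge\kappa^N|x|$ on $\overline U$. The function $V(x)=\sum_{k=0}^{N-1}\kappa^{-k}|F^kx|$ is Lipschitz, comparable to $|x|$, and satisfies $V\circ F\ge\kappa V$ on $U$. For large $R$, a short pair with $x\in U$ and $V(x)\ge R$ has $y\in U$ and $V(y)\ge\sqrt\kappa\,V(x)$. By Lemma~\ref{lem:kernel}(a), the chain started at such an $x$ ever takes a long step with probability at most $\sum_tC\exp(-c\sqrt{R\kappa^{t/2}})$. This is below $1/2$ for large $R$. Since $X_1$ has a positive density, $|X_t|$ grows exponentially with positive probability.

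(b) The operator $\cL_s^\circ$ has the form of $\overline\cL$ with each $c_A$ replaced by the indicator of an open set. So $(\cL_s^\circ)^N\varphi$ is lower semicontinuous, and it exceeds $r\varphi$ on $\supp\varphi$ for some $r>1$. Take $\kappa>1$ with $\kappa^N<r$. Let $u$ and $R$ be given by Lemma~\ref{lem:super} for this $\kappa$ and exponent $0$.

For measurable $v\ge0$ put
\[
v_*(\omega)=\liminf_{|y|\to\infty,\ \hat y\to\omega}|y|^{n+s}v(y).
\]
Let $|y|\to\infty$ with $\hat y\to\omega$. Each regular preimage of $\omega$ in the interior of $K$, with matrix $A$, gives a set $Y_A(y)$. These sets are eventually disjoint and contained in $\Omega_R$. Lemma~\ref{lem:kernel}(c) therefore yields $(P_Rv)_*\ge\cL_s^\circ v_*$.

Apply this $N$ times, starting from $v(x)=|x|^{-n-s}\varphi(\hat x)\mathbf 1_{|x|>R}$. By compactness of $\supp\varphi$, we get $P_R^Nv\ge rv$ outside some ball. So $v\le r^{-1}P_R^Nv+v_0$ everywhere, with $v_0\ge0$ bounded and compactly supported. Iterating,
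\[
v\le r^{-k}P_R^{Nk}v+\sum_{j=0}^{k-1}r^{-j}P_R^{Nj}v_0 .
\]
Since $v\le Cu$, the first term is at most $C(\kappa^N/r)^ku$ on $\{|y|>R\}$, and it tends to zero. For any initial law, the density of $X_1$ is bounded below on compact sets. Hence $P_R^{Nj}v_0$ is at most a fixed multiple of the density of $X_{Nj+1}$. Integrating against $|y|^s$ gives
\[
\infty=\int|y|^sv(y)\,dy\le C\sum_{j\ge0}r^{-j}\,\E|X_{Nj+1}|^s .
\]
Thus $\limsup_t(\E|X_t|^s)^{1/t}\ge r^{1/N}>1$.
\end{proof}

\begin{remark}\label{rem:tent}
Suppose $\theta$ has period $N$, its orbit is regular and interior to $K$, and $\prod_{j<N}w_s(T^j\theta)>1$. Suppose also that the local inverse of $T^N$ moves all other nearby points strictly closer to $\theta$. Then \eqref{eq:sub} holds for $\varphi=\max(\delta-\operatorname{dist}(\cdot,\theta),0)$ with $\delta$ small. To see this, keep only that inverse branch in the sum.
\end{remark}

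\subsection{The Exact Threshold in the Plane}

Let $n=2$. Call the model \emph{generic} if all matrices in $\cA$ are invertible, and every periodic point $\theta$ of $T$ is regular and has $|(T^q)'(\theta)|\ne1$, where $q$ is its period. Each cycle is then attracting or repelling. No assumption is made on the other orbits. Define
\begin{equation}\label{eq:Gamma}
\Gamma_s=\limsup_{k\to\infty}\frac1k\log\int_\Sp|F^k\theta|^s\,d\theta
=\limsup_{k\to\infty}\frac1k\log\E|F^k(Z)|^s,\qquad Z\sim\mathcal N(0,I).
\end{equation}

\begin{theorem}\label{thm:plane}
Let the DMM be planar and generic, and let $s>0$. If $\Gamma_s<0$, the hypothesis of Theorem~\ref{thm:main} holds and the DMM is $s$-stable. If $\Gamma_s>0$, the DMM is $s$-explosive. In particular, when $\Gamma_2\neq0$, it is mean-square stable if and only if $\Gamma_2<0$.
\end{theorem}

\begin{proof}
The circle map $T$ is continuous and finite-to-one, and $\Delta$ is finite. At a regular point with matrix $A$ we have $|T'(\theta)|=|\det A|/|F\theta|^2$, so $w_s=|F|^s/|T'|$. The formula for $w_s$ in \eqref{eq:L} makes sense on the whole circle, and $\log w_s$ is bounded and continuous off $\Delta$.

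Suppose first that $T$ has no periodic point. By (B2) it is uniquely ergodic, so
\[
\frac1k\log|F^k\theta|=\frac1k\sum_{j<k}\log|F(T^j\theta)|
\]
converges uniformly to a constant $\chi$, and $\Gamma_s=s\chi$. If $\chi<0$, then $\R^2$ is a trap. If $\chi>0$, Proposition~\ref{prop:unstable}(a) applies. From now on $T$ has a periodic point.

\emph{Step 1: attracting cycles.} Let $\theta$ be attracting with period $q$. Near $\theta$, the map $F^{2q}$ equals a matrix $B$ with two distinct positive eigenvalues, the larger belonging to $\theta$. Let $I$ be the open half circle containing $\theta$ and bounded by the other eigenline. The matrix $B$ moves the directions in $I$ monotonically to $\theta$.

If $I$ meets the finite set $\bigcup_{j<2q}T^{-j}\Delta$, let $z$ be the first such point on one side of $\theta$. Then $F^{2q}=B$ on the arc from $\theta$ to $z$, so the cycle attracts $z$, and hence a point of $\Delta$. Otherwise $F^{2q}=B$ on $I$, and the cycle attracts all of $I$. Basins are disjoint, so there are at most $|\Delta|+2$ attracting cycles.

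Choose small open arcs around the points of these cycles, with disjoint closures, such that $T$ maps the closure of each arc into the next and attracts it uniformly to the cycle. Let $U$ be the cone over their union, and $K=\Sp\setminus U$. Then $U$ is absorbing, and all repelling cycles are interior to $K$. No kink is periodic, so $K$ is transversal with $m=|\Delta|$. On the closed arcs of an attracting cycle $O$, the quantity $k^{-1}\log|F^k\theta|$ converges uniformly to the average $\chi_O$ of $\log|F|$ over $O$. In particular,
\begin{equation}\label{eq:attr}
s\chi_O\le\Gamma_s.
\end{equation}

\emph{Step 2: single orbits in $K$.} In this step and the next we allow $s=0$. Put
\[
w_{s,k}=\prod_{j<k}(w_s\mathbf 1_K)\circ T^j,\qquad \Theta_s=\lim_k\frac1k\log\|w_{s,k}\|_\infty .
\]
Let $\Pi_s$ be the supremum, over repelling cycles, of the average of $\log w_s$, with $\sup\emptyset=-\infty$. We claim that
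\begin{equation}\label{eq:theta}
\Theta_s\le\Pi_s\le\Gamma_s.
\end{equation}

Suppose $\Theta_s>-\infty$. Empirical measures of orbit segments that nearly maximize $w_{s,k}$ accumulate at an invariant measure $\mu$ on $K$. Atoms of invariant probability measures are periodic, so no such measure charges $\Delta$. Integrals of $\log w_s$ therefore pass to weak limits that are invariant, and $\int\log w_s\,d\mu=\Theta_s$. Some ergodic component of $\mu$ lives on $K$ and has integral at least $\Theta_s$. By Lemma~\ref{lem:cycles}, it is a limit of uniform measures on cycles. These cycles are eventually repelling, because the attracting ones are finitely many and lie outside $K$. This proves the first inequality.

For the second, let $\theta$ be repelling with period $q$. Near $\theta$, the map $F^q$ is linear, with eigenvectors $\theta,e$ and eigenvalues $\beta,\beta'$, where $|\beta'|>\beta>0$. For a small fixed $\delta$, the vectors $\theta+te$ with $|t|\le\delta(\beta/|\beta'|)^k$ stay in this region of linearity for $k$ periods. Hence
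\[
\int_\Sp|F^{kq}|^s\ge c\,\big(\beta^{s+1}/|\beta'|\big)^k=c\,w_{s,q}(\theta)^k,
\]
which completes the proof of \eqref{eq:theta}.

\emph{Step 3: from integrals to suprema.} Let $K_k=\bigcap_{j<k}T^{-j}K$. A change of variables gives $\|\cL_s^k1\|_1=\int_{K_k}|F^k|^s$. Let $\Gamma_s^K\le\Gamma_s$ be the upper exponential growth rate of this sequence.

Write $\var$ for the pointwise total variation on the circle. For every $N$ there is $B_N$ such that
\begin{equation}\label{eq:LY}
\var(\cL_s^N\varphi)\le6\|w_{s,N}\|_\infty\var\varphi+B_N\|\varphi\|_1,
\end{equation}
and the same bound holds for $(\cL_s^\circ)^N$. Indeed, let $\eta=\|w_{s,N}\|_\infty$. The weight is piecewise Lipschitz, so we can cut the circle into finitely many open arcs $I$ on which $T^N$ is injective and the weight has variation at most $\eta$. The branch over $I$ contributes variation at most $\eta\var_I\varphi+3\eta\sup_I|\varphi|$. The left endpoint of $I$ contributes at most $2\eta\sup_{\overline I}|\varphi|$. Now use $\sup_{\overline I}|\varphi|\le\var_{\overline I}\varphi+|I|^{-1}\int_I|\varphi|$ and sum over $I$.

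Given $\vartheta>\max(\Theta_s,\Gamma_s^K)$, choose $N$ with $6\|w_{s,N}\|_\infty<e^{N\vartheta}$. Iterating \eqref{eq:LY} gives $\var(\cL_s^{Nk}1)=O(ke^{Nk\vartheta})$. The supremum of a function is at most its variation plus its mean, so $\log\rho_s\le\vartheta$. With \eqref{eq:theta} we obtain
\begin{equation}\label{eq:rho}
\log\rho_s\le\Gamma_s,\qquad\text{and in particular}\qquad\rho_0\le1 .
\end{equation}

\emph{Step 4: the case $\Gamma_s<0$.} By \eqref{eq:attr}, $U$ is a trap. By \eqref{eq:rho}, $\rho_s<1$. Theorem~\ref{thm:main} applies.

\emph{Step 5: the case $\Gamma_s>0$.} If some attracting cycle has $\chi_O>0$, apply Proposition~\ref{prop:unstable}(a) to the cone over its arcs. If $\Pi_s>0$, apply Remark~\ref{rem:tent} and Proposition~\ref{prop:unstable}(b), using $\rho_0\le1$.

In the remaining case, all $\chi_O\le0$ and $\Theta_s\le0$. Split the circle according to the first entrance time into $U$. For every $\delta>0$,
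\[
\int_\Sp|F^k|^s\le C_\delta e^{\delta k}\sum_{j=0}^k\int_{K_j}|F^j|^s .
\]
Thus $\Gamma_s^K>0$. Choose $N$ with $18\|w_{s,N}\|_\infty<e^{N\Gamma_s^K}$ and put $\cM=(\cL_s^\circ)^N$. The operators $\cL_s$ and $\cL_s^\circ$ agree on $L^1$ and are bounded there, so $\limsup_k\|\cM^k1\|_1^{1/k}=e^{N\Gamma_s^K}>1$. By \eqref{eq:LY}, Lemma~\ref{lem:robust} applies and gives a function satisfying \eqref{eq:sub}. Proposition~\ref{prop:unstable}(b) finishes the proof.
\end{proof}

\begin{corollary}
Suppose that a generic planar DMM has $\Gamma_s<0$ for some $s>0$, and let $\alpha=\sup\{s>0:\Gamma_s<0\}$. Its invariant law has a finite moment of order $s$ for $0<s<\alpha$ and an infinite one for $s>\alpha$.
\end{corollary}

\begin{proof}
The function $s\mapsto\Gamma_s$ is finite, convex by H\"older's inequality, and zero at $0$. So it is negative on $(0,\alpha)$ and positive on $(\alpha,\infty)$. Apply Theorem~\ref{thm:plane}, taking the invariant law as the initial law when $s>\alpha$.
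\end{proof}

\subsection{Design of Stable Deep Markov Models}

The nondegeneracy hypotheses can be met by an arbitrarily small change of the model.

\begin{proposition}\label{prop:generic}
Fix $f$ and $\Sigma$. For Lebesgue almost every $W\in\R^{n\times n}$, the DMM with mean $f(x)+Wx$ has the following properties. Every compact $K\subset\Sp$ is transversal with $m=n-1$, and if $n=2$ the model is generic.
\end{proposition}

\begin{proof}
The set $H$ can be chosen independently of $W$, and the linear pieces become $A+W$. We remove the zero sets of countably many nonzero polynomials in $W$, beginning with $\det(A+W)$ for $A\in\cA$.

Along an orbit, $x_t=B_tx_0$ with $B_t=(A_{t-1}+W)\cdots(A_0+W)$ and $A_j\in\cA$. Suppose a nonzero orbit meets hyperplanes of $H$ with normals $h_1,\dots,h_n$ at times $t_1<\dots<t_n$. Then the matrix with rows $h_i^\top B_{t_i}$ is singular. The part of degree $\sum_it_i$ of its determinant is the determinant with rows $h_i^\top W^{t_i}$. Choose a basis $(e_l)$ with all $h_i^\top e_l\ne0$, and let $We_l=z_le_l$. In $\det[h_i^\top e_l\,z_l^{t_i}]_{i,l}$, the monomial $\prod_iz_i^{t_i}$ has coefficient $\prod_ih_i^\top e_i\ne0$. So the polynomial is nonzero. There are countably many choices of times, hyperplanes and matrices. For almost every $W$, each orbit of directions therefore meets $H$ at most $n-1$ times. In particular, no kink is periodic.

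If $n=2$ and a cycle of period $q$ has multiplier $\pm1$, then $B_q$ has equal or opposite eigenvalues. Hence $\operatorname{tr}B_q\,\big((\operatorname{tr}B_q)^2-4\det B_q\big)=0$. The leading part of this polynomial is the same expression in $W^q$, which is nonzero at $W=\operatorname{diag}(1,2)$.
\end{proof}

\paragraph{Finite certificates:} The trap condition involves one iterate $F^N$, and $\rho_2<1$ holds exactly when $\|\cL_2^k1\|_\infty<1$ for one $k$. By Theorem~\ref{thm:plane}, every generic planar model that is mean-square stable and has $\Gamma_2\neq0$ admits such a certificate.

\paragraph{Output gain:} Multiplying the mean by $\lambda>0$ leaves $T$ and $\Delta$ unchanged and adds $s\log\lambda$ to $\Gamma_s$. A generic planar model with mean $\lambda f$ is thus mean-square stable for $\lambda<e^{-\Gamma_2/2}$ and $2$-explosive for $\lambda>e^{-\Gamma_2/2}$. Exactly one gain is left undecided.

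\section{Case Studies}\label{sec:cases}

All examples in this section are solved analytically.

\subsection{Stable Models with Diverging Mean Dynamics}\label{sec:example}

Let $n\ge2$, $a>1$ and $b\ge2a$. Write $\clip(z,d)=\max(-d,\min(z,d))$, and put
\[
\xi=|x_1|,\qquad\zeta=\max_{i\ge2}|x_i|,\qquad d=\max(2\xi-\zeta,0).
\]
Take $\Sigma=I$ and the bias-free ReLU network $f=F$ given by
\[
F_1(x)=\tfrac14x_1+(a-\tfrac14)\clip(x_1,d),\qquad
F_i(x)=\tfrac12x_i+(b-\tfrac12)\clip(x_i,d)\quad(i\ge2).
\]

\begin{proposition}
Let $\alpha=(n-1)\log(b/a)/\log a$. This DMM is $s$-stable for $0<s<\alpha$ and $s$-explosive for $s>\alpha$. Its mean dynamics satisfies $f^k(e_1)=a^ke_1$.
\end{proposition}

\begin{proof}
On $\{\zeta\le\xi\}$ we have $F=A=\operatorname{diag}(a,b,\dots,b)$, which gives the last claim. On $\{\zeta\ge2\xi\}$ the pair $(\xi,\zeta)$ is mapped to $(\xi/4,\zeta/2)$. In between it is mapped linearly, with $(1,1)\mapsto(a,b)$ and $(1,2)\mapsto(1/4,1)$. So $\{\zeta\ge\xi/2\}$ is mapped into $\{\zeta\ge\xi\}$, which is mapped into $\{\zeta\ge2\xi\}$. There each step at least halves the norm. Since $\zeta$ stays positive, $U=\{\zeta>\xi/2\}$ is a trap.

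The set $K=\Sp\setminus U$ contains no kinks, and $F=A$ near it. Hence $\cL_s^k1(\omega)$ has at most one term, namely $|A^k\theta|^{n+s}/(\det A)^k$ with $\theta,\dots,T^{k-1}\theta\in K$. For such $\theta$, which include $e_1$, the norm $|A^k\theta|$ is comparable to $a^k$. Therefore
\[
\rho_s=a^s(a/b)^{n-1}=w_s(e_1).
\]
For $s<\alpha$ apply Theorem~\ref{thm:main}. For $s>\alpha$ we have $w_s(e_1)>1$ and $\rho_0<1$, and $A^{-1}$ multiplies the tangent of the angle to $e_1$ by $a/b$. Apply Remark~\ref{rem:tent} and Proposition~\ref{prop:unstable}(b).
\end{proof}

For $n=2$, $a=2$ and $b=16$ we get $\alpha=3$. This model is mean-square stable, although its Jacobian has eigenvalues $2$ and $16$ on a whole cone. Lowering $b$ to $4$ gives $\alpha=1$ and destroys mean-square stability, because the chain leaves the growing direction too slowly.

These models violate \eqref{eq:source} and the skeleton criterion. In fact they admit no geometric drift function comparable to $1+|x|^s$, since $\E_{Re_1}|X_k|^s/R^s\to a^{ks}$ as $R\to\infty$ for each fixed $k$.

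\subsection{Effect of a Periodic Kink}

Transversality cannot be dropped. In the model with $n=2$, $a=2$ and $b=16$, subtract $16\clip(x_2,3)$ from the second coordinate of the mean. The homogeneous part is unchanged, so $\rho_2=1/2$ and $\Gamma_2<0$ still hold. However, the fixed direction $e_1$ is now a kink. On $\{x_1\ge6,\ |x_2|\le3\}$ the mean equals $(2x_1,0)$. With probability above $0.99$, both noise coordinates lie in $[-3,3]$. The chain then stays in this set and $x_1$ grows by a factor of at least $3/2$. Started there, it has $\E|X_t|^2\ge(0.99\cdot9/4)^t\to\infty$.

\subsection{Effect of Nonuniform Bounds and Degenerate Noise}\label{sec:counter}

Two examples show that \eqref{eq:source} alone does not imply mean-square stability. In both, the second condition is read for $x\neq0$.

\paragraph{Nonuniform bound:} Take $n=1$, $f(x)=\operatorname{softplus}(x+1)$ and $g=0$. The coefficient $A_f(x)$ of~\cite{DMZLH} is a difference quotient of softplus, so it lies in $(0,1)$. Yet $f(x)>x+1$, and so $\E X_t\ge X_0+t$. Adding a constant variance does not change this.

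\paragraph{Degenerate noise:} Take $n=2$, $f=0$ and $\Sigma(x)=\varepsilon\operatorname{diag}(|x_2|,|x_1|)$. This is a bias-free ReLU network, and it satisfies \eqref{eq:source} uniformly for small $\varepsilon$. From $X_0=e_1$ the chain alternates between the coordinate axes, with $|X_{t+1}|=\sqrt{\varepsilon|X_t|}\,|Z_t|$ for independent standard normal $Z_t$. Hence $\E\log|X_t|$ converges, and $\E|X_t|^2$ is bounded away from zero by Jensen's inequality. The second moment of the first coordinate is zero at odd times and bounded away from zero at even times. It does not converge.

\section{Conclusion}

Mean-square stability of a DMM does not require stable mean dynamics. It is enough that diverging orbits are followed by sufficiently little volume, and the spectral radius $\rho_2$ makes this precise in every dimension. For generic planar models the resulting threshold is exact. It can be read off from the average growth of the homogeneous network started at a Gaussian point.

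\section{Limitations and Broader Impact}

For $n\ge3$ we prove a sufficient condition for stability, sufficient conditions for instability, and their agreement on the family of Section~\ref{sec:example}. We do not claim that they always meet. In the plane, the critical case $\Gamma_s=0$ and nongeneric models are not classified. The covariance must be bounded below and be a network output, which excludes standard deviations that grow linearly in the state. We give no bound on the size of a certificate. For safety applications, note that a mean-square stable model with Gaussian noise may have an infinite fourth moment, as in Section~\ref{sec:example}.

\appendix
\section{Supplementary Material}

\subsection{Background}\label{sec:background}

Besides textbook analysis and ergodic theory, we use four published results. A \emph{cycle measure} is the uniform probability measure on a periodic orbit.
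\begin{enumerate}
\item[(B1)] \cite[Theorems 15.0.1 and 16.0.1]{MT}. Let a Markov chain on $\R^n$ have a continuous positive transition density, so that it is irreducible and aperiodic and balls are small sets. Suppose a finite measurable $\mathcal V\ge1$ satisfies $\E_x\mathcal V(X_1)\le\lambda\mathcal V(x)+C\mathbf 1_{|x|\le R}$ with $\lambda<1$. Then there is a unique invariant law $\pi$, and $\int\mathcal V\,d\pi<\infty$. Moreover, for some $C'$ and $\gamma<1$, $|\E_xh(X_t)-\int h\,d\pi|\le C'\mathcal V(x)\gamma^t$ whenever $|h|\le\mathcal V$.
\item[(B2)] \cite{AK}; see also \cite{AMS}. A continuous map of the circle without periodic points is uniquely ergodic.
\item[(B3)] \cite[Corollary 10.5]{Blo}. For a continuous map of a compact interval into itself, every ergodic invariant probability measure is a weak limit of cycle measures.
\item[(B4)] \cite{Hen}. Let $\cM$ be a bounded operator on a Banach space whose unit ball is totally bounded for a weaker norm $\|\cdot\|_1$. If $\|\cM^k\varphi\|\le a^k\|\varphi\|+C_k\|\varphi\|_1$ for all $k$ and $\varphi$, then the essential spectral radius of $\cM$ is at most $a$. In particular, for each $a'>a$ there are finitely many eigenvalues of modulus at least $a'$.
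\end{enumerate}

\subsection{Approximation by Cycles on the Circle}

Blokh's theory extends to maps of graphs (see \cite[Section 1.13]{Blo}), so the next lemma is not new. We derive it from the interval case for completeness.

\begin{lemma}\label{lem:cycles}
Let $T$ be a continuous circle map with a periodic point $z$. Every ergodic invariant probability measure $\mu$ is a weak limit of cycle measures.
\end{lemma}

\begin{proof}
If $\mu$ has an atom, it is a cycle measure. Assume it has none. Identify the circle with $\R/\mathbb Z$. For a closed arc $J$, let $\ell_k(J)$ be the length of the image of a lift $\tilde J$ under a lift of $T^k$. Invariance gives $\mu(TJ)\ge\mu(J)$.

\emph{Case 1: some $J$ has $\mu(J)>0$ and $\sup_k\ell_k(J)<\infty$.} By recurrence, there are a multiple $q$ of the period of $z$ and a lift $\Psi$ of $T^q$ such that $\Psi\tilde J$ meets $\tilde J$. Then $\bigcup_k\Psi^k\tilde J$ is an interval. If it contains no lift of $z$, it is bounded. Otherwise, replace $\tilde J$ by an image containing a lift of $z$, and replace $\Psi$ by the lift of $T^q$ fixing that point. All images now contain that point and have bounded length, so their union is again a bounded interval.

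In either case we have a compact interval $Y$ with $\Psi Y\subset Y$ whose projection has positive measure. So $Y$ contains a lift of a $\mu$-generic point. The empirical measures of this lift accumulate at a $\Psi$-invariant $\nu$ with $q^{-1}\sum_{i<q}T^i_*\mathrm{pr}_*\nu=\mu$. Since $\mu$ is ergodic, the same identity holds for almost every ergodic component of $\nu$. Apply (B3) to one such component, then project and average.

\emph{Case 2: $\ell_k(J)$ is unbounded whenever $\mu(J)>0$.} Fix $\eta\in(0,1)$, and cut the circle into finitely many arcs of positive measure at most $\eta/3$. Every arc of measure $\eta$ contains one of them. So there is $i_0$ such that every arc of measure $\eta$ has $\ell_i\ge2$ for some $i\le i_0$.

Fix a $\mu$-generic point $\theta$ and $k\ge1$. Enlarging an arc about $\theta$ continuously, we find a closed arc $I\ni\theta$ with $\mu(T^kI)=\eta$. Then $\mu(T^jI)\le\eta$ for $j\le k$. For some $i\le i_0$ we have $\ell_{k+i}(I)\ge2$, so a lift of $T^{k+i}$ maps $\tilde I$ over itself. Hence $I$ contains a fixed point $\theta_k$ of $T^{k+i}$. Let $\nu_k$ be its cycle measure.

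Given an arc $E$, remove measure $2\eta$ from each end to get $E^-$. For $j\le k$, $T^j\theta\in E^-$ implies $T^j\theta_k\in E$. Therefore $\liminf_k\nu_k(E)\ge\mu(E)-4\eta$. A diagonal choice with $\eta\to0$ gives cycle measures $\nu'_l$ with $\liminf_l\nu'_l(E)\ge\mu(E)$ for all arcs with rational endpoints. This extends to all open sets and gives weak convergence.
\end{proof}

\subsection{Continuous Subsolutions}

Let $BV$ denote the functions of bounded variation on the circle, and let $\|\cdot\|_1$ refer to arc length.

\begin{lemma}\label{lem:robust}
Let $\cM:BV\to BV$ be linear and positive, with
\[
\|\cM\varphi\|_1\le B\|\varphi\|_1,\qquad\var(\cM\varphi)\le a\var\varphi+B\|\varphi\|_1 .
\]
Suppose $\beta=\limsup_k\|\cM^k1\|_1^{1/k}>\max(1,3a)$. Then some continuous nonzero $\varphi\ge0$ in $BV$ satisfies $\cM\varphi>\varphi$ on $\supp\varphi$.
\end{lemma}

\begin{proof}
By Helly's theorem, (B4) applies to $\cM$ on $BV$ modulo null functions. So we can choose $r\in(\max(1,3a),\beta)$ that is not an eigenvalue.

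For small $\varepsilon>0$ and $\varphi\ge0$ define
\[
E_\varepsilon\varphi(\omega)=\frac1{2\varepsilon}\int_{\omega-\varepsilon}^{\omega+\varepsilon}\ \inf_{|\omega''-\omega'|<2\varepsilon}\varphi(\omega'')\,d\omega' .
\]
This map is monotone, positively homogeneous and continuous in the supremum norm. The function $E_\varepsilon\varphi$ is $\|\varphi\|_\infty/\varepsilon$-Lipschitz, and
\begin{equation}\label{eq:erode}
E_\varepsilon\varphi(\omega')\le\varphi(\omega)\quad\text{whenever }|\omega'-\omega|<\varepsilon .
\end{equation}
Both $|\varphi-E_\varepsilon\varphi|(\omega)$ and, almost everywhere, $2\varepsilon|(E_\varepsilon\varphi)'(\omega)|$ are at most the variation of $\varphi$ on $[\omega-3\varepsilon,\omega+3\varepsilon]$. Integrating in $\omega$ gives
\begin{equation}\label{eq:erode2}
\|\varphi-E_\varepsilon\varphi\|_1\le6\varepsilon\var\varphi,\qquad\var(E_\varepsilon\varphi)\le3\var\varphi .
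\end{equation}

Define $\varphi_0=0$ and $\varphi_{k+1}=1+r^{-1}E_\varepsilon\cM\varphi_k$. This sequence is increasing. By \eqref{eq:erode2} and induction,
\begin{equation}\label{eq:cone}
\var\varphi_k\le\frac{3B}{r-3a}\,\|\varphi_k\|_1 .
\end{equation}
Positivity makes $\cM$ bounded in the supremum norm. So, for fixed $\varepsilon$, the functions $\varphi_k/\|\varphi_k\|_1$ with $k\ge1$ are uniformly bounded and uniformly Lipschitz.

Suppose that $\|\varphi_k\|_1\to\infty$ for some $\varepsilon$. Let $\varphi$ be a uniform limit point of the normalized sequence. It is Lipschitz and $\|\varphi\|_1=1$. From $\varphi_k\le\varphi_{k+1}$ we get $r\varphi\le E_\varepsilon\cM\varphi$. By \eqref{eq:erode}, every $\omega\in\supp\varphi$ satisfies
\[
\cM\varphi(\omega)\ge r\sup_{|\omega'-\omega|<\varepsilon}\varphi(\omega')>\varphi(\omega),
\]
as required.

Otherwise, for each small $\varepsilon$ the sequence converges uniformly to a function $\varphi^\varepsilon=1+r^{-1}E_\varepsilon\cM\varphi^\varepsilon$, which also satisfies \eqref{eq:cone}. For fixed $k$, \eqref{eq:erode2}, \eqref{eq:cone} and induction show that $\varphi_k\to\sum_{j<k}r^{-j}\cM^j1$ in $L^1$ as $\varepsilon\to0$. Since $r<\beta$ and $\varphi^\varepsilon\ge\varphi_k$, it follows that $\|\varphi^\varepsilon\|_1\to\infty$. By \eqref{eq:cone} and Helly's theorem, $\varphi^\varepsilon/\|\varphi^\varepsilon\|_1$ has an $L^1$ limit point $\varphi\in BV$ with $\|\varphi\|_1=1$. By \eqref{eq:erode2}, $\cM\varphi=r\varphi$ almost everywhere. This contradicts the choice of $r$.
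\end{proof}

\end{document}
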